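\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\Fcal{\mathcal F}
\def\Hcal{\mathcal H}
\def\Rcal{\mathcal R}
\def\Wcal{\mathcal W}
\def\KL{\mathrm{KL}}

\begin{document}
\title{Sharp and Adaptive Detection of Very Short Signal Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Yuan (2014) found the optimal rates for detecting a H\"older smooth signal segment of length $d$ at an unknown place in a Gaussian sequence of length $n$. We determine the detection boundary with its exact constant, for every degree of smoothness and whenever $\log(n/d)\gg\log\log n$. There are five regimes. In two of them the constant is explicit. In the other three it is given by convex programs over random H\"older functions, one of which is a channel capacity problem. A single explicit detector attains the boundary in all five regimes without knowing the length, the smoothness or the H\"older radius, and it runs in nearly linear time. The same detector attains the exact boundary for arbitrary signals.
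\end{abstract}

\noindent{\bf Keywords:} adaptation, detection boundary, exact constant, H\"older class, scan statistics, signal segments.

\noindent{\bf AMS Subject Classification:} Primary: 62G10; Secondary: 60G35, 62G20.

\section{Introduction}

Copy number variants, peaks in sequencing data and transits in light curves all occupy a small part of a long noisy record. If the signal is constant on its support, the amplitude needed to detect it is known exactly: it is $\{2\log(n/d)/d\}^{1/2}$ for a segment of length $d$ among $n$ observations of unit variance. See D\"umbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005), and Chan and Walther (2013).

Less is known when the shape is unknown. Cai and Yuan (2014) obtained the optimal rates for arbitrary and for smooth signals. Their upper and lower bounds differ by unspecified constants. Their detector for smooth signals also needs the degree of smoothness, except over a range of polylogarithmic lengths. In this paper we find the exact constants and show that they can be attained with no knowledge of the smoothness.

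\subsection{Detection of Signal Segments}

We observe $X_i=\mu_i+\epsilon_i$, $1\le i\le n$, where the $\epsilon_i$ are independent $N(0,1)$. Any other known variance can be scaled out. Under $H_0$ all means vanish. Under $H_1$ there are an unknown location $0\le j\le n-d$ and an unknown $\theta$ in a family $\Theta\subset\bR^d$ such that $\mu_{j+i}=\theta_i$ for $1\le i\le d$, and the other means vanish. The risk $\Rcal(\Delta;\Theta)$ of a test $\Delta$ is its type I error plus its largest type II error over $j$ and $\theta$. Write
$$
\Rcal(\Theta)=\inf_\Delta\Rcal(\Delta;\Theta),\qquad L=\log(n/d).
$$

A function $f$ on $[0,1]$ gives the signal $\theta_i=f(i/d)$, whose amplitude is $\|f\|_d=\{d^{-1}\sum_if^2(i/d)\}^{1/2}$. For $\alpha>0$ let $k$ be the largest integer strictly below $\alpha$, and put
$$
[f]_\alpha=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{\alpha-k}},\qquad
\Fcal(\alpha,M,A)=\{f:[f]_\alpha\le M,\ \|f\|_d\ge A\}.
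$$
The parameters $\alpha,M>0$ are fixed, and $d$ may depend on $n$. We call $\gamma_n$ the {\it sharp boundary} if $\Rcal(\Fcal(\alpha,M,t\gamma_n))$ tends to one for every fixed $t<1$ and to zero for every fixed $t>1$. Amplitude measured by $(\int f^2)^{1/2}$ is treated in Section \ref{sec:disc}.

\subsection{Summary of Results}

Suppose that $L/\log\log n\to\infty$. Our main result, Theorems \ref{th:lower} and \ref{th:upper}, is that the sharp boundary is given by
\begin{equation}\label{eq:main}
\gamma_n^2=\left\{\begin{array}{lll}
2L/d&{\rm (i)}& d\ll L^{2\alpha+1},\\[4pt]
(S/d)\,J^{-1}(L/S),\quad S=(M^2d)^{1\over2\alpha+1}&{\rm (ii)}& d\asymp L^{2\alpha+1},\\[4pt]
M^{2\over4\alpha+1}\{4L/(\kappa_\alpha d^2)\}^{2\alpha\over4\alpha+1}&{\rm (iii)}& d\gg L^{2\alpha+1},\ d^{1-4\alpha}\ll L,\\[4pt]
M^2d^{-2\alpha}\,q^{-1}(4Ld^{4\alpha-1}/M^4)&{\rm (iv)}& d^{1-4\alpha}\asymp L,\\[4pt]
2(L/d)^{1/2}&{\rm (v)}& d^{1-4\alpha}\gg L.
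\end{array}\right.
\end{equation}
The increasing convex functions $J,q$ and the number $\kappa_\alpha$ depend only on $\alpha$, and are defined in Section \ref{sec:smooth}. Every sequence of lengths has a subsequence in one of the five regimes. The last two occur only for $\alpha<1/4$.

For $d<n^\xi$ with $\xi<1$, the order of $\gamma_n$ is the rate of Cai and Yuan. The constants give further information. In regime (i) an unknown smooth signal is as easy to detect as a constant one, and this fails in every other regime. In regime (v) smoothness does not even improve the constant. For Lipschitz signals with $d\gg L^3$ we get
$$
\gamma_n=c\,(ML/d^2)^{1/5},\qquad 1.165<c<1.189.
$$
Moreover, one detector that depends only on $n$ attains (\ref{eq:main}) for all $\alpha$, $M$ and $d$.

The closest earlier constants concern ellipsoids. For a known location they go back to Ermakov (1990); see Ingster and Suslina (2003). In that setting adaptation to the smoothness has a cost (Spokoiny, 1996). For signals in a few of many channels, Ingster and Lepski (2003) and Kotekal and Gao (2023) obtained rates. Gayraud and Ingster (2012) obtained exact constants over Sobolev ellipsoids, under a condition that reads $d\gg L^{2\alpha+1}$ in our notation. Their argument assigns independent signs to Fourier coefficients, which does not preserve a H\"older ball, and their condition excludes regime (ii). For H\"older balls, the exact testing constants we know of concern the supremum norm or a single point (Lepski and Tsybakov, 2000; D\"umbgen and Spokoiny, 2001).

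Section \ref{sec:general} gives a criterion that applies to any family of shapes. Smooth signals are treated in Section \ref{sec:smooth} and arbitrary signals in Section \ref{sec:arb}. Section \ref{sec:disc} contains some remarks, and Section \ref{sec:proof} the proofs. Auxiliary results are proved in the Appendix.

\section{Detection of Signals from a Known Family}\label{sec:general}

Call a random element $\theta$ of a Hilbert space {\it simple} if it takes finitely many values. Let $Z$ be an independent standard Gaussian vector on a finite dimensional subspace containing these values. Define
$$
K(\theta)=\KL(\mbox{law of }\theta+Z\ \|\ \mbox{law of }Z),\qquad \Sigma_\theta=\bE(\theta\otimes\theta),
$$
and let $I(\theta)$ be the mutual information between $\theta$ and $\theta+Z$. The choice of subspace is immaterial, and
\begin{equation}\label{eq:KI}
K(\theta)=\tfrac12\bE\|\theta\|^2-I(\theta).
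\end{equation}
Norms of matrices and operators are always Hilbert--Schmidt norms.

For $\Theta\subset\bR^d$, let $\Theta^+\subset\bR^{2d}$ consist of all placements of elements of $\Theta$ in a window of length $2d$, padded by zeros. Put
$$
D(\Theta)=\inf\{K(\theta):\theta\mbox{ simple with values in }\Theta^+\}.
$$

\begin{theorem}\label{th:general}
Let $2d\le n$, let $\Theta\subset\bR^d$ be nonempty, and write $D=D(\Theta)$. Then
\begin{align}
\Rcal(t\Theta)&\ge1-\exp\{-(1-t)(L-tD)/2\},&&0<t<1,\label{eq:genlow}\\
\Rcal(t\Theta)&\le2\exp\{-(t-1)(D-L/t)\},&&t>1.\label{eq:genup}
\end{align}
\end{theorem}

Thus the boundary for any family is $D=L$, and the transition takes place within a factor $1\pm O(L^{-1/2})$ in amplitude. By (\ref{eq:KI}), the price of an unknown shape is the information that the shape can transmit through the noise.

A divergence also sets the threshold for locating a known pattern in frame synchronization (Chandar, Tchamkerten and Wornell, 2008). Our proof of (\ref{eq:genlow}) uses the reverse hypercontractivity method of Liu, van Handel and Verd\'u (2020). Zheng and Wang (2026) used a related inequality to find the detection radius of a general set up to a constant factor.

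\section{Smooth Signals}\label{sec:smooth}

We first define the constants in (\ref{eq:main}). Let $\Hcal_T$ be the set of functions $g$ on $[0,T]$ with $[g]_\alpha\le1$, viewed as a subset of $L_2[0,T]$. For $a\ge0$ put
$$
J_T(a)=\inf\frac{K(g)}T,\qquad Q_T(a)=\inf\frac{\|\Sigma_g\|^2}T,
$$
where both infima are over simple $g$ in $\Hcal_T$ with $\bE\|g\|^2=aT$. For integer $T\ge1$, define $q_T$ like $Q_T$, but with counting measure on $\{1,\ldots,T\}$ in place of Lebesgue measure. Each of these is a convex program in the law of $g$. Finally, let
$$
J=\sup_TJ_T,\qquad Q=\sup_TQ_T,\qquad q=\sup_Tq_T,\qquad\kappa_\alpha=Q(1).
$$
By (\ref{eq:KI}), $a/2-J_T(a)$ is the largest information per unit time that H\"older inputs of power $a$ can send through white noise on $[0,T]$.

\begin{proposition}\label{pr:const}
The functions $J_T,Q_T,q_T$ are finite and convex. The functions $J,Q,q$ are convex increasing bijections of $[0,\infty)$, and $J(a)<a/2$ for $a>0$. For $\alpha=1$,
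$$
\frac{6\pi}{5\sqrt5}\le\kappa_1\le\frac{12\sqrt3}{5\sqrt5}.
$$
\end{proposition}

The lower bound holds even for tests that know $\alpha$, $M$ and $d$.

\begin{theorem}\label{th:lower}
Suppose that $L\to\infty$ and that $d$ lies in one of the regimes in (\ref{eq:main}). Then $\Rcal(\Fcal(\alpha,M,t\gamma_n))\to1$ for every $0<t<1$.
\end{theorem}

We now construct the detector. Like that of Cai and Yuan, it starts from sums over bins. It then examines the joint distribution of several neighboring bin sums, which carries information that their sum of squares misses.

Let $R=\lceil\log n\rceil$ and $\Wcal=\{v2^i\le n:1\le v\le R,\ i\ge0\}$. For a bin size $w\in\Wcal$ and an integer $1\le p\le R$, form the normalized bin sums $Y_l=w^{-1/2}\sum_{(l-1)w<i\le lw}X_i$ and group them into {\it blocks}
$$
V_j=(Y_{(j-1)p+1},\ldots,Y_{jp})^\top,\qquad1\le j\le N=\lfloor n/(wp)\rfloor.
$$
A {\it window} is a set $W=(u2^i,(u+v)2^i]\cap\{1,\ldots,N\}$, indexed by integers $i,u,v$ with $1\le2^i\le N$, $0\le u<N/2^i$ and $1\le v\le R$. Similar sparse systems of intervals were used by Arias-Castro, Donoho and Huo (2005). The size and the {\it level} of the window are
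$$
B=|W|,\qquad x=\log(N/2^i)+7\log R.
$$
For each window and each integer $2\le r\le R$ we apply two rules.

The {\it quadratic rule} rejects if
\begin{equation}\label{eq:quad}
\Big\|\sum_{j\in W}(V_jV_j^\top-{\rm Id})\Big\|>\frac{2r}{r-1}\big(\sqrt{By}+y\big),\qquad y=x+p^2\log(3r).
\end{equation}

For the {\it histogram rule}, relabel the blocks of $W$ as $1,\ldots,B$ and let $z_j=\lfloor rV_j\rfloor\in\mathbb Z^p$, coordinatewise. Let $P_0$ be the law of $z_j$ under $H_0$, and let $\pi(z)=3^{-p}2^{-|z|_1}$, a probability on $\mathbb Z^p$. The rule rejects if
\begin{equation}\label{eq:hist}
H_W:=\prod_{j=1}^B\frac{\pi(z_j)+\#\{j'<j:z_{j'}=z_j\}}{j\,P_0(z_j)}>e^x.
\end{equation}
This is a version of Hoeffding's (1965) multinomial test, built from the urn scheme of Blackwell and MacQueen (1973). We use it in regime (ii), where the signal in a block is comparable to the noise and the expansion of $K$ through second moments is no longer accurate.

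Let $\Delta_n^*$ reject $H_0$ if either rule rejects for some $w,p,r$ and window. There are $O(R^6)$ choices of $(w,p,r,i,v)$, and for each of them a block lies in at most $R$ windows. Hence $\Delta_n^*$ takes $n(\log n)^{O(1)}$ arithmetic operations and evaluations of the normal distribution function.

\begin{theorem}\label{th:upper}
For $n\ge8$ the type I error of $\Delta_n^*$ is at most $16/R$. Let $\alpha,M>0$ be arbitrary, suppose that $L/\log\log n\to\infty$, and let $d$ lie in one of the regimes in (\ref{eq:main}). Then $\Rcal(\Delta_n^*;\Fcal(\alpha,M,t\gamma_n))\to0$ for every $t>1$.
\end{theorem}

\section{Arbitrary Signals}\label{sec:arb}

The same detector remains sharp if the signal has no smoothness at all. Let $\Fcal(A)=\{f:\|f\|_d\ge A\}$, and let $\bar\gamma_n>0$ solve
$$
\bar\gamma_n^2-\log(1+\bar\gamma_n^2)=2L/d.
$$
The left side is twice the familiar large deviation rate of a chi-square variable.

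\begin{theorem}\label{th:arb}
If $L/\log\log n\to\infty$, then $\Rcal(\Fcal(t\bar\gamma_n))\to1$ for $0<t<1$, and $\Rcal(\Delta_n^*;\Fcal(t\bar\gamma_n))\to0$ for $t>1$.
\end{theorem}

\section{Discussions}\label{sec:disc}

Cai and Yuan measure smooth signals by $\|f\|_{L_2}$. In regimes (i)--(iii), with $d\to\infty$, Theorems \ref{th:lower} and \ref{th:upper} hold unchanged for this amplitude. To see this, approximate $f$ within $Ml^{-\alpha}$ by a piecewise polynomial $P$ of degree $k$ on $l\le d$ equal intervals. The total variation of $P^2$ is at most $Cl\int P^2$. Comparing its integral with its Riemann sum gives
$$
\big|\|f\|_d-\|f\|_{L_2}\big|\le C\{Ml^{-\alpha}+(l/d)\|f\|_{L_2}\}.
$$
In these regimes $d^{-\alpha}=o(\gamma_n)$, so we may choose $l=o(d)$ with $l^{-\alpha}=o(\gamma_n)$. In regimes (iv) and (v) the two amplitudes are not interchangeable, because a H\"older function can vanish at every design point and have $L_2$ norm of order $d^{-\alpha}$. In regime (v) even the rate requires the sampled amplitude.

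We do not have closed forms for $J$, $q$ or $\kappa_\alpha$. Also, Theorem \ref{th:upper} is a first order result. The levels exceed $L$ by a term of order $\log\log n$, which is the only reason for assuming $L\gg\log\log n$. For moderate $n$ the thresholds would be better set by simulation under $H_0$.

\section{Proofs}\label{sec:proof}

For a random element we write $\|\theta\|_*=(\bE\|\theta\|^2)^{1/2}$. The following three lemmas are proved in the Appendix.

\begin{lemma}\label{le:K}
Let $\theta,\theta'$ be simple.

(a) If $\theta$ lies in a subspace of dimension $r$, then $I(\theta)\le\frac r2\log(1+\|\theta\|_*^2/r)\le\frac12\sqrt r\,\|\theta\|_*$.

(b) $K$ is convex in the law of $\theta$. Both $K$ and $I$ are additive over independent components in orthogonal subspaces. For an event $E$ determined by $\theta$, $\bP(E)K(\theta\mid E)\le K(\theta)+\log2$. For an orthogonal projection $\Pi$, $I(\Pi^\perp\theta)\le I(\theta)\le I(\Pi\theta)+I(\Pi^\perp\theta)$.

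(c) $K(t\theta)/t^2$ is nondecreasing in $t>0$. Each of $|K(\theta)-K(\theta')|$, $|I(\theta)-I(\theta')|$ and $\|\Sigma_\theta-\Sigma_{\theta'}\|$ is at most $2\max(\|\theta\|_*,\|\theta'\|_*)\|\theta-\theta'\|_*$.

(d) If the law of $\theta$ is symmetric and $\|\theta\|\le\rho\le1$, then $K(\theta)\le\|\Sigma_\theta\|^2/4+C\rho^6$, with $C$ absolute.
\end{lemma}

\begin{lemma}\label{le:H}
(a) For $g\in\Hcal_T$, $|g(x)-g(y)|\le C_{\alpha,T}(1+\|g\|_{L_2})|x-y|^{\alpha\wedge1}$.

(b) If $g\in\Hcal_S$, $1\le S\le d$, and $d^{-1}\sum_{i=1}^dg^2(iS/d)=a$, then $\max_{1\le i\le d}g^2(iS/d)\le C_\alpha(1+a)S^{2\alpha/(2\alpha+1)}$.
\end{lemma}

The third lemma allows independent H\"older functions to be joined with no loss in the constant.

\begin{lemma}\label{le:taper}
Fix $a>0$ and $0<\varepsilon<1/8$, and let the integer $T$ be large enough. Use either Lebesgue measure on $[0,T]$ or counting measure on $\{1,\ldots,T\}$. For every simple $g$ in $\Hcal_T$ with $\|g\|_*^2=aT$, there is a simple $\tilde g$ in $\Hcal_T$ with a symmetric law and the following properties. Any concatenation of values of $\tilde g$ and zero functions has $[\,\cdot\,]_\alpha\le1$, and
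$$
\|\Sigma_{\tilde g}\|\le\|\Sigma_g\|,\qquad I(\tilde g)\ge I(g)-C\sqrt\varepsilon\,T,
$$
$$
aT-C\sqrt\varepsilon\,(T+\sqrt T\|\Sigma_g\|)\le\|\tilde g\|_*^2\le aT.
$$
Here $C$ depends only on $\alpha$ and $a$.
\end{lemma}

\subsection{Detecting signals from a known family}

We prove Theorem \ref{th:general}. Let $O_\rho h(z)=\bE h(\rho z+\sqrt{1-\rho^2}Z)$. This operator preserves Gaussian means, and $(O_\rho h)(\theta+\cdot)=O_\rho[h(\rho\theta+\cdot)]$. The inequality of Borell (1982) states that, for $h\ge0$,
\begin{equation}\label{eq:borell}
\|O_\rho h\|_u\ge\|h\|_v\qquad\mbox{if }u<v<1\mbox{ and }\rho^2\le(1-v)/(1-u),
\end{equation}
where $\|h\|_u=\{\bE h(Z)^u\}^{1/u}$ and $\|h\|_0=\exp\bE\log h(Z)$.

\subsubsection{Lower bound}

Let $\Delta$ be a test with $\delta=1-\Rcal(\Delta;t\Theta)>0$. Take $N\ge n/(4d)$ disjoint intervals of length $2d$. For $z\in\bR^{2d}$, let $\psi_j(z)$ be the null expectation of $\Delta-\bE_0\Delta$ given that the data on the $j$th interval equal $z$. These conditional expectations are projections onto mutually orthogonal subspaces, so $\sum_j\bE\psi_j(Z)^2\le{\rm var}_0(\Delta)\le1/4$. Also, $\bE\psi_j(t\theta+Z)\ge\delta$ for every $\theta\in\Theta^+$. By Jensen's inequality, $\varphi=(N^{-1}\sum_j\psi_j)^2$ satisfies
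$$
0\le\varphi\le1,\qquad\bE\varphi(Z)\le\frac1{4N}\le e^{-L},\qquad\bE\varphi(t\theta+Z)\ge\delta^2.
$$
Put $F=O_{\sqrt t}\,\varphi$. By (\ref{eq:borell}) with $u=0$ and $v=1-t$, for every $\theta\in\Theta^+$,
$$
\bE\log F(\sqrt t\theta+Z)\ge\frac{\log\bE\varphi(t\theta+Z)^{1-t}}{1-t}\ge\frac{2\log\delta}{1-t}.
$$
Now let $\theta$ be simple in $\Theta^+$. Lemma \ref{le:K}(c) and the variational formula for relative entropy give
$$
tK(\theta)\ge K(\sqrt t\theta)\ge\bE\log F(\sqrt t\theta+Z)-\log\bE F(Z)\ge\frac{2\log\delta}{1-t}+L.
$$
Taking the infimum over $\theta$ proves (\ref{eq:genlow}).

\subsubsection{Upper bound}

We use the generalized information projection (Tops{\o}e, 1979; Csisz\'ar, 1984). If $\mathcal C$ is a convex set of laws and $D'=\inf_{P\in\mathcal C}\KL(P\|\Phi)<\infty$, then some law $P^*\ll\Phi$ satisfies $\KL(P\|\Phi)\ge\KL(P\|P^*)+D'$ for all $P\in\mathcal C$.

Let $\Phi$ be the law of $Z$, and let $\mathcal C$ consist of the laws of $\sqrt t\theta+Z$ with $\theta$ simple in $\Theta^+$. Then $D'\ge tD$ by Lemma \ref{le:K}(c). Thus $F=dP^*/d\Phi$ satisfies $\bE\log F(\sqrt t\theta+Z)\ge tD$ for every $\theta\in\Theta^+$. Put $G=O_{1/\sqrt t}F$. Then $\bE G(Z)=1$, and (\ref{eq:borell}) with $u=1-t$ and $v=0$ gives
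$$
\bE G(t\theta+Z)^{1-t}\le e^{-(t-1)tD}.
$$
There are at most $n/d$ intervals of length $2d$ such that each segment of length $d$ lies in one of them. Reject if $G>e^\tau$ on one of these intervals. By Markov's inequality the two errors are at most $e^{L-\tau}$ and $e^{(t-1)(\tau-tD)}$. The choice $\tau=L/t+(t-1)D$ proves (\ref{eq:genup}).

\subsection{Detection of smooth signals}

It suffices to prove Theorems \ref{th:lower} and \ref{th:upper} along some further subsequence of any given subsequence. In regimes (ii)--(iv) we rescale by writing $f(x)=b\,g(Sx)$, with
$$
b=MS^{-\alpha},\qquad m=d/S,\qquad s=mb^2,\qquad a_n=\gamma_n^2/b^2.
$$
Then $[f]_\alpha\le M$ is equivalent to $g\in\Hcal_S$, the signal is $b\,g(i/m)$, and $d\gamma_n^2=a_nsS$. We choose $S\to\infty$ as follows. The remaining entries follow from (\ref{eq:main}) by substitution.
\begin{equation}\label{eq:scales}
\begin{array}{lllll}
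{\rm (ii)}&S=(M^2d)^{1/(2\alpha+1)},&m\to\infty,&s=1,&L=SJ(a_n);\\
{\rm (iii)}&S=(M/\gamma_n)^{1/\alpha},&m\to\infty,&s\to0,&L=Ss^2Q(a_n)/4,\quad a_n=1;\\
{\rm (iv)}&S=d,&m=1,&s\to0,&L=Ss^2q(a_n)/4.
\end{array}
\end{equation}
We may assume that $a_n\to a\in(0,\infty)$. In regime (iv), norms on $\Hcal_T$ refer to counting measure, and $Q,Q_T$ below stand for $q,q_T$.

\subsubsection{Lower bound}

We claim that for each $\delta>0$ and large $n$ there is a simple random function $f$, with sample vector $\theta$, such that
\begin{equation}\label{eq:prior}
[f]_\alpha\le M,\qquad K(\theta)\le(1+\delta)L,\qquad\bP\{\|f\|_d\ge(1-\delta)\gamma_n\}\to1.
\end{equation}
Granting this, condition on the last event. Lemma \ref{le:K}(b) shows that $\Theta=\Fcal(\alpha,M,(1-\delta)\gamma_n)$ has $D(\Theta)\le(1+2\delta)L$ for large $n$. By (\ref{eq:genlow}), $\Rcal((1-2\delta)\Theta)\to1$. Since $(1-2\delta)\Theta\subset\Fcal(\alpha,M,(1-3\delta)\gamma_n)$ and $\delta$ can be arbitrarily small, Theorem \ref{th:lower} follows.

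{\it Regime (i).} Take $f\equiv\gamma_n$. Then $K(\theta)=L$.

{\it Regime (v).} Let $\psi$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. Take $f(x)=\gamma_n\sum_{i=1}^d\pm\psi(dx-i)$ with independent fair signs. Then $\|f\|_d=\gamma_n\to0$ and $[f]_\alpha\le C\gamma_nd^\alpha\to0$. By Lemma \ref{le:K}(b,d), $K(\theta)\le d(\gamma_n^4/4+C\gamma_n^6)\sim L$.

{\it Regimes (ii)--(iv).} Fix a small $\varepsilon$, and then fix $T$ as in Lemma \ref{le:taper}. Choose a simple $g$ in $\Hcal_T$ with $\|g\|_*^2=aT$ and
$$
K(g)\le T(J(a)+\varepsilon)\ \mbox{ in (ii)},\qquad\|\Sigma_g\|^2\le T(Q(a)+\varepsilon)\ \mbox{ in (iii) and (iv)}.
$$
Let $m'=\lceil mT\rceil/T\sim m$ and $B=\lfloor d/(m'T)\rfloor\sim S/T$. Let $G$ be the concatenation of $B$ independent copies of $\tilde g$, followed by zero. Put
$$
f(x)=b\{G(xd/m')+c\},
$$
where $c^2=a-\|\tilde g\|_*^2/T$ in (ii) and $c=0$ otherwise. Since $m'\ge m$, we have $[f]_\alpha\le M$.

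Each copy of $\tilde g$ contributes the vector $\zeta=(b\,\tilde g(i/m'))_{1\le i\le m'T}$. In (iv), $\zeta/\sqrt s$ equals $\tilde g$. In (ii) and (iii), embed $\bR^{m'T}$ isometrically in $L_2[0,T]$ as step functions. Then $\zeta/\sqrt s\to\tilde g$, because $\tilde g$ takes finitely many values, all continuous and independent of $n$.

In (iii) and (iv), Lemma \ref{le:K}(b,c,d) now gives
$$
K(\theta)=BK(\zeta)\le Bs^2\{\|\Sigma_g\|^2/4+o(1)\}\le\{1+\varepsilon/Q(a)+o(1)\}L.
$$
By the law of large numbers, $\|\theta\|^2/(sS)\to\|\tilde g\|_*^2/T\ge a-C\sqrt\varepsilon$ in probability.

In (ii), symmetry gives $\|\tilde g+c\|_*^2=aT$, so $\|\theta\|^2/S\to a$ in mean and in probability. Adding a constant does not change the mutual information, so $I(\theta)=B\{I(\tilde g)+o(1)\}$. By (\ref{eq:KI}) and Lemma \ref{le:taper},
$$
K(\theta)=S\{a/2-I(\tilde g)/T+o(1)\}\le S\{J(a)+C\sqrt\varepsilon+o(1)\}.
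$$
In all three regimes (\ref{eq:prior}) follows on taking $\varepsilon$ small.

\subsubsection{Upper bound}

{\it Step 1: type I error.} If $|c_j|\le1$ and $\sum_jc_j^2=B$, then
$$
\bP\Big\{\sum_jc_j(Z_j^2-1)>2\sqrt{By}+2y\Big\}\le e^{-y}.
$$
This is the Chernoff bound of Laurent and Massart (2000). It allows both signs, because $\log\bE e^{\lambda c(Z_1^2-1)}\le\lambda^2c^2/(1-2\lambda)$ for $|c|\le1$ and $0<\lambda<1/2$. After diagonalization, it applies to $\sum_{j\in W}(V_j^\top\Omega V_j-{\rm tr}\,\Omega)$ for every symmetric $\Omega$ with $\|\Omega\|=1$. These matrices have a $1/r$-net of size at most $(3r)^{p^2}$. The norm in (\ref{eq:quad}) is at most $r/(r-1)$ times the maximum over the net. Hence (\ref{eq:quad}) has null probability at most $e^{-x}$.

Each factor of $H_W$ has conditional mean one under $H_0$, so (\ref{eq:hist}) also has null probability at most $e^{-x}$. For fixed $(w,p,r,i,v)$, the sum of $e^{-x}$ over $u$ is at most $2R^{-7}$. There are at most $2R^2\cdot R\cdot R\cdot2R\cdot R=4R^6$ such tuples. The type I error is therefore at most $16/R$.

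\medskip
{\it Step 2: choice of a window.} Fix any sequence of locations and of signals $f\in\Fcal(\alpha,M,t\gamma_n)$. We must show that the power tends to one. Write $f=\lambda f_0$, where $\lambda\ge t$, $\|f_0\|_d=\gamma_n$ and $[f_0]_\alpha\le M$.

Let $p$ be fixed and $w\in\Wcal$, with $wp=1$ or $wp=o(d)$. The segment meets $B_0\sim d/(wp)$ consecutive blocks. Take the least $i\ge0$ with $B_0\le(R-1)2^i$, and the smallest window with this $i$ that contains these blocks. If $i=0$, then $B=B_0$. Otherwise $B\le B_0+2^{i+1}\le B_0\{1+4/(R-1)\}$. Thus
\begin{equation}\label{eq:window}
B\sim d/(wp),\qquad x\le L+8\log R+o(1)=(1+o(1))L.
\end{equation}
We always use this window. Let $\xi$ be the mean vector of a block chosen uniformly from it, and write $\xi=\lambda\xi_0$.

\medskip
{\it Step 3: power of the quadratic rule.} We show that the power tends to one if
\begin{equation}\label{eq:powq}
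\liminf\frac{B\|\Sigma_\xi\|}{2(\sqrt{BL}+L)}>1.
\end{equation}
Put $\nu=B\|\Sigma_\xi\|$ and $\Omega=\Sigma_\xi/\|\Sigma_\xi\|$. The norm in (\ref{eq:quad}) is at least $\sum_j(V_j^\top\Omega V_j-{\rm tr}\,\Omega)$. This sum has mean $\nu$. Since $\Omega^2\preceq\Omega$, its variance is
$$
2B+4\sum_j\|\Omega\,\bE V_j\|^2\le2B+4\nu=o(\nu^2).
$$
Now take $r$ large and fixed, and use (\ref{eq:window}) and Chebyshev's inequality.

\medskip
{\it Step 4: power of the histogram rule.} We show that the power tends to one if
\begin{equation}\label{eq:powh}
B\asymp L\qquad\mbox{and}\qquad\liminf BK(\xi)/L>1.
\end{equation}
If $\|\xi\|_*\to\infty$, then (\ref{eq:powq}) holds, since $\|\Sigma_\xi\|\ge\|\xi\|_*^2/\sqrt p$. We may therefore assume that $\|\xi\|_*$ is bounded.

Fix $r$, and let $n_z$ be the number of $j$ with $z_j=z$. The numerators in (\ref{eq:hist}) have product at least $\prod_{n_z>0}\pi(z)\,n_z!/B$. For any law $P$ on $\mathbb Z^p$ we have $\prod_zn_z!/B!\ge\prod_jP(z_j)$, because a multinomial probability is at most one. Therefore
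\begin{equation}\label{eq:regret}
\log H_W\ge\sum_j\log\frac{P(z_j)}{P_0(z_j)}-\sum_{z:n_z>0}\log\frac B{\pi(z)}.
\end{equation}
In the last sum, the cells with $|z|_1\le\log B$ contribute $O(\log^{p+1}B)$. Each other cell contributes at most $C|z|_1^2/\log B$. Since $\bE\sum_j|z_j|_1^2=O(B)$, the last sum is $o_P(B)$.

Take $P$ to be the law of $\lfloor r(\xi+Z)\rfloor$, and let $\ell(v)=\log\bE\exp(\langle\xi,v\rangle-\|\xi\|^2/2)$. This function is convex, and $|\ell(v)|\le\|v\|^2/2+\|\xi\|_*^2$. Moving a distance $1+\|v\|$ along the gradient shows that $\|\nabla\ell(v)\|\le C(1+\|v\|)$. The ratio $P(z_j)/P_0(z_j)$ is an average of $e^\ell$ over a cube of diameter $\sqrt p/r$ containing $V_j$. By convexity,
$$
\log\frac{P(z_j)}{P_0(z_j)}\ge\ell(V_j)-\frac{C\sqrt p}r(1+\|V_j\|).
$$
We have $\bE\sum_j\ell(V_j)=BK(\xi)$. By the Gaussian Poincar\'e inequality, both $\sum_j\ell(V_j)$ and $\sum_j\|V_j\|$ have variance $O(B)$. Hence (\ref{eq:regret}) yields
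$$
\log H_W\ge B\{K(\xi)-C'/r-o_P(1)\},
$$
where $C'$ does not depend on $r$. Taking $r$ large and using (\ref{eq:window}) proves the assertion.

\medskip
{\it Step 5: a random block is nearly a random H\"older function.} Suppose that $f_0(x)=b\,g(Sx)$ with $g\in\Hcal_S$, where $S\to\infty$, $m=d/S\to\infty$ and $\gamma_n^2/b^2\to a>0$. Put $s=mb^2$, and fix $T,\delta>0$. We show that there are a fixed $p$, bin sizes $w\in\Wcal$, and simple $G$ in $\Hcal_T$ such that
\begin{equation}\label{eq:block}
B\sim S/T,\qquad\|G\|_*^2\to aT,\qquad\limsup\|\xi_0/\sqrt s-G\|_*\le\delta.
\end{equation}
Here $\bR^p$ is embedded isometrically in $L_2[0,T]$ as step functions on $p$ equal intervals.

For fixed $p$, let $w$ be the largest element of $\Wcal$ not exceeding $mT/p$. Then $m'=wp/T$ satisfies $m'\le m$ and $m'\sim m$, so $B\sim S/T$. If the randomly chosen block lies inside the segment and covers its positions $i_0+1,\ldots,i_0+wp$, put
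$$
G(y)=g((i_0+m'y)/m),\qquad0\le y\le T.
$$
Otherwise put $G=0$. In both cases $G\in\Hcal_T$.

At most $2wp$ positions of the segment are not covered by blocks inside it. By Lemma \ref{le:H}(b), the sum of $f_0^2(i/d)$ over these positions is $o(sS)$. This has two consequences. First, blocks that are not inside the segment contribute $o(1)$ to $\|\xi_0\|_*^2/s$. Second, $\bE\sum_{i\le wp}G^2(i/m')/m'\to aT$. By Lemma \ref{le:H}(a), the step function with values $G(i/m')$ is within $o(1)(1+\|G\|)$ of $G$. Hence $\|G\|_*^2\to aT$.

For a block inside the segment, the value of $\xi_0/(b\sqrt{m'})$ on each of the $p$ intervals is an average of values of $G$ on that interval. By Lemma \ref{le:H}(a), its distance from $G$ is at most $C_{\alpha,T}\,p^{-(\alpha\wedge1)}(1+\|G\|)$. Since $b\sqrt{m'}\sim\sqrt s$, taking $p$ large gives (\ref{eq:block}).

In regime (iv), take $T$ an integer, $w=1$ and $p=T$. Then $\xi_0/\sqrt s=G$ on blocks inside the segment, and the same bound on the ends gives (\ref{eq:block}) with $\delta=0$.

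\medskip
{\it Step 6: the five regimes.} Note that $J_T$ and $Q_T$ are continuous at $a$, being finite and convex.

In (ii) we have $s=1$ and $B\asymp L$. By Lemma \ref{le:K}(c) and (\ref{eq:block}),
$$
BK(\xi)\ge t^2BK(\xi_0)\ge t^2S\{J_T(a)-C_T\delta-o(1)\}.
$$
Choose $T$ with $t^2J_T(a)>J(a)$, and then $\delta$ small. By (\ref{eq:scales}), condition (\ref{eq:powh}) holds.

In (iii) and (iv), the same two results give
$$
B\|\Sigma_\xi\|\ge t^2Bs\{\sqrt{TQ_T(a)}-C_T\delta-o(1)\}.
$$
By (\ref{eq:scales}), $L=o(B)$ and $2\sqrt{BL}\sim Bs\sqrt{TQ(a)}$. Choose $T$ with $t^4Q_T(a)>Q(a)$, and then $\delta$ small. Condition (\ref{eq:powq}) holds.

In (v), take $w=p=1$. Then $B\sim d\gg L$ and $B\|\Sigma_\xi\|\ge t^2d\gamma_n^2=2t^2\sqrt{dL}$, so (\ref{eq:powq}) holds.

In (i), we may assume that either $d=o(L)$ or $d\ge cL$ for some $c>0$. In the first case, $w=p=1$ gives $B=o(L)$ and $B\|\Sigma_\xi\|\ge2t^2L$, so (\ref{eq:powq}) holds. In the second case, note that $(M/\gamma_n)^{1/\alpha}=o(L)$. Choose $S\to\infty$ with $(M/\gamma_n)^{1/\alpha}\le S=o(L)$, and apply Step 5 with $b=\gamma_n$ and $a=T=1$. We obtain a bin size $w$ with $d/w\asymp S$ for which
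$$
\sum_l(\bE Y_l)^2\ge B\|\xi\|_*^2\ge t^2(1-\delta-o(1))^2\,2L.
$$
Now use this $w$ with $p=1$. The new window has size $o(L)$, and for it $B\|\Sigma_\xi\|=\sum_l(\bE Y_l)^2$. So (\ref{eq:powq}) holds when $\delta$ is small. This proves Theorem \ref{th:upper}.

\subsection{Detection of arbitrary signals}

We prove Theorem \ref{th:arb}, again along subsequences. If $d=o(L)$, then $\bar\gamma_n^2\sim2L/d$. If $d\gg L$, then $\bar\gamma_n^2\sim2(L/d)^{1/2}$. In these two cases the constant signal and independent signs, respectively, give the lower bound as above. The upper bound follows from (\ref{eq:powq}) with $w=p=1$.

It remains to treat $d\asymp L$ with $\bar\gamma_n\to\gamma\in(0,\infty)$. For the lower bound, use independent coordinates distributed as a simple mean square approximation of $N(0,\gamma^2)$. By (\ref{eq:KI}) and lower semicontinuity of mutual information, a fine enough approximation has $K\le\{\gamma^2-\log(1+\gamma^2)\}/2+\varepsilon$. This gives the last two conditions in (\ref{eq:prior}), which are all that is needed here.

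For the upper bound take $w=p=1$, so that $B\sim d$ and $\|\xi_0\|_*\to\gamma$. By (\ref{eq:KI}) and Lemma \ref{le:K}(a,c),
$$
BK(\xi)\ge t^2d\{\gamma^2-\log(1+\gamma^2)-o(1)\}/2\sim t^2L.
$$
Thus (\ref{eq:powh}) holds.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{le:K}}

Part (a) is the Gaussian maximum entropy bound, followed by $\log(1+x)\le\sqrt x$. Let $\Lambda$ be the likelihood ratio of $\theta+Z$ to $Z$. The conditioning bound in (b) follows from $\Lambda\ge\bP(E)\Lambda_E$ and $\Lambda\ge\bP(E^c)\Lambda_{E^c}$, where $\Lambda_E,\Lambda_{E^c}$ are the conditional likelihood ratios. The rest of (b) consists of standard properties of relative entropy and of channels with independent noise.

For (c) we use the differentiation argument behind the formula of Guo, Shamai and Verd\'u (2005). Let $\theta_u=\theta+u(\theta'-\theta)$, with likelihood ratio $\Lambda_u$, and differentiate $K(\theta_u)=\bE\log\Lambda_u(\theta_u+Z)$. The term involving $\partial_u\Lambda_u$ vanishes because $\bE\Lambda_u(Z)=1$. Since $\nabla\log\Lambda_u$ is the posterior mean,
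$$
\frac d{du}K(\theta_u)=\bE\langle\bE(\theta_u\mid\theta_u+Z),\theta'-\theta\rangle.
$$
The Cauchy--Schwarz inequality gives $|K(\theta)-K(\theta')|\le\max(\|\theta\|_*,\|\theta'\|_*)\|\theta-\theta'\|_*$. The bound for $I$ follows from (\ref{eq:KI}), and that for $\Sigma$ from Cauchy--Schwarz directly. The same identity gives $\frac d{dt}K(t\theta)=t\,\bE\|\bE(\theta\mid t\theta+Z)\|^2$. The last expectation is nondecreasing in $t$, since the observation at a smaller $t$ can be simulated from that at a larger one. Hence $K(t\theta)/t^2$ is nondecreasing.

For (d), use $x\log x\le(x-1)+(x-1)^2/2+|x-1|^3$ for $x\ge0$. With $\theta''$ an independent copy of $\theta$, symmetry gives
$$
\bE(\Lambda(Z)-1)^2=\bE\cosh\langle\theta,\theta''\rangle-1\le\|\Sigma_\theta\|^2/2+C\rho^8.
$$
Also, $\Lambda(Z)-1$ is the average over $\theta$ of $e^{-\|\theta\|^2/2}\cosh\langle\theta,Z\rangle-1$. By Minkowski's inequality its $L_3$ norm is at most $C\rho^2$.

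\subsection*{Proof of Lemma \ref{le:H}}

On an interval of length $h$, a function with $[g]_\alpha\le1$ is within $h^\alpha$ of its Taylor polynomial of degree $k$. For (a), the Taylor remainder on $[0,T]$ has bounded supremum and bounded H\"older constant of order $\alpha\wedge1$. The polynomial part is handled by equivalence of norms in finite dimension.

For (b), let $P$ be a polynomial of degree at most $k$. The maximum of $P^2$ over a finite arithmetic progression is at most $C_k$ times its average there. This is trivial for short progressions, and follows from convergence of Riemann sums for long ones. For $1\le h\le S$, each design point lies in a progression of $\lfloor hd/S\rfloor\ge hd/(2S)$ design points with diameter at most $h$. Hence $g^2(iS/d)\le C(h^{2\alpha}+aS/h)$. Take $h=S^{1/(2\alpha+1)}$.

\subsection*{Proof of Lemma \ref{le:taper}}

Choose a smooth $\chi$ with $0\le\chi\le1$ that vanishes outside $(\varepsilon,1-\varepsilon)$ and equals one on $[2\varepsilon,1-2\varepsilon]$. We sort the functions $u\in\Hcal_1$ by comparing $\|u\|_\infty$ with a small $\eta>0$.

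Suppose first that $\|u\|_\infty\le\eta$. Local Taylor approximation gives $\|u^{(j)}\|_\infty\le C(h^{-j}\eta+h^{\alpha-j})$ for $j\le k$ and $0<h\le1$. So these norms tend to zero uniformly as $\eta\to0$. By Leibniz's rule, $[\chi u]_\alpha\le1+o(1)$ and $\|(\chi u)^{(k)}\|_\infty=o(1)$. Consider two points in different pieces of a concatenation of such functions $\chi u$. Either the $k$th derivative vanishes at both, or they are at least $\varepsilon$ apart. We can therefore fix $\eta=\eta(\varepsilon,\alpha)$ so that every concatenation of functions $(1-\varepsilon)\chi u$ has seminorm at most one.

Suppose next that $\|u\|_\infty>\eta$. By Lemma \ref{le:H}(a), $|u|\ge\|u\|_\infty/2$ on an interval whose length depends only on $\eta$ and $\alpha$. So $\int u^2$ and, for large $T$, $T^{-1}\sum_iu^2(i/T)$ are at least some $c=c(\eta,\alpha)>0$. Fix $l$ with $l^{-2\alpha}\le\varepsilon c$. In either norm, $u$ is then approximated with relative squared error at most $\varepsilon$ by a piecewise polynomial of degree $k$ on $l$ equal intervals.

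Apply this to $u(x)=T^{-\alpha}g(Tx)$. Let $E=\{\|u\|_\infty\le\eta\}$, $\chi_T=\chi(\cdot/T)$ and $g^\circ=(1-\varepsilon)\chi_Tg1_E$. The concatenation property holds for $\pm g^\circ$, and
$$
g-g^\circ=g1_{E^c}+(1-\chi_T)g1_E+\varepsilon\chi_Tg1_E.
$$
The first term is within squared distance $\varepsilon\|g\|^2$ of a fixed space of dimension at most $(k+1)l$. The second is supported on at most $4\varepsilon T+2$ unit intervals, on each of which $g$ is within one of a polynomial. It is therefore within squared distance $4\varepsilon T+2$ of a fixed space of dimension at most $(k+1)(4\varepsilon T+2)$. The third term has norm at most $\varepsilon\|g\|$. Let $\Pi$ project onto the sum of the two spaces. For large $T$,
$$
{\rm rank}\,\Pi\le C\varepsilon T,\qquad\|\Pi^\perp(g-g^\circ)\|_*^2\le C\varepsilon T.
$$
Clearly $\|g^\circ\|_*^2\le aT$. By Lemma \ref{le:K}(a,b,c),
$$
I(g^\circ)\ge I(\Pi^\perp g^\circ)\ge I(\Pi^\perp g)-C\sqrt\varepsilon\,T\ge I(g)-I(\Pi g)-C\sqrt\varepsilon\,T\ge I(g)-C'\sqrt\varepsilon\,T.
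$$
Similarly,
$$
\|g^\circ\|_*^2\ge\|\Pi^\perp g^\circ\|_*^2\ge aT-{\rm tr}(\Pi\Sigma_g)-C\sqrt\varepsilon\,T,
$$
and ${\rm tr}(\Pi\Sigma_g)\le({\rm rank}\,\Pi)^{1/2}\|\Sigma_g\|$. We also have $0\preceq\Sigma_{g1_E}\preceq\Sigma_g$, and multiplication by $(1-\varepsilon)\chi_T$ is a contraction. Thus $\|\Sigma_{g^\circ}\|\le\|\Sigma_g\|$.

Finally, let $\tilde g$ be $g^\circ$ times an independent fair sign. This preserves second moments. By (\ref{eq:KI}) and convexity of $K$, it does not decrease $I$.

\subsection*{Proof of Proposition \ref{pr:const}}

Constant functions are feasible, and mixing laws shows that $J_T,Q_T,q_T$ are convex. They vanish at zero, so their suprema are convex and vanish at zero. To get increasing bijections, it suffices to show that the suprema are positive and finite for $a>0$.

For positivity, take $T^{2\alpha}\le a/2$ and let $\Pi$ project onto polynomials of degree at most $k$. Every feasible $g$ has $\|\Pi g\|_*^2\ge aT/2$. Hence $\|\Sigma_g\|^2\ge(aT/2)^2/(k+1)$, and $K(g)\ge K(\Pi g)$ is bounded away from zero by (\ref{eq:KI}) and Lemma \ref{le:K}(a). Also, $q_1(a)=a^2$.

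For finiteness, let $\psi\ne0$ be smooth, supported in $(0,1)$, and so small that all concatenations of $\pm\psi$ and zero have seminorm at most one. Fix a large integer $h$, depending on $a$. For $T\ge h$, the function $\sum_{0\le j<\lfloor T/h\rfloor}\pm h^\alpha\psi(\cdot/h-j)$ has squared norm at least $aT$ in either norm. Give it independent fair signs and scale it down to squared norm $aT$. For $T<h$ use the constant $\pm\sqrt a$. These laws satisfy $\|\Sigma_g\|^2\le2a^2hT$. They also satisfy $I(g)\ge cT$, where $c=I(\pm\sqrt{ah})/(2h)>0$. This follows from additivity when $T\ge h$, and from (\ref{eq:KI}) and Lemma \ref{le:K}(c) when $T<h$. Hence $Q(a),q(a)\le2a^2h$ and $J(a)\le a/2-c$.

Now let $\alpha=1$. The lower bound on $\kappa_1$ is the usual calculation for a Sobolev ellipsoid. Let $e_j$ be the cosine basis of $L_2[0,T]$, with frequencies $\omega_j=\pi j/T$. For $g$ feasible for $Q_T(1)$, put $\lambda_j=\bE\langle g,e_j\rangle^2$. Then $\sum\lambda_j=T$ and $\sum\omega_j^2\lambda_j=\bE\int(g')^2\le T$. With $c_j=(1-\omega_j^2/5)_+$ we have $\sum c_j\lambda_j\ge4T/5$, and $\sum c_j^2\sim8\sqrt5\,T/(15\pi)$ as $T\to\infty$. Since $\|\Sigma_g\|^2\ge\sum\lambda_j^2$, Cauchy--Schwarz gives $\kappa_1\ge6\pi/(5\sqrt5)$.

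For the upper bound, let $v=\pi^2/12$, and let $\phi$ be the probability density proportional to $(5v-\omega^2)_+$. It has variance $v$, and $\int\phi^2=3/(5\sqrt{5v})$. Draw $\omega$ from the density $\omega^2\phi(\omega)/v$. Let $g$ be the centered triangular wave with slopes $\pm1$, angular frequency $|\omega|$ and uniform phase. Given $\omega$, its mean square is $v/\omega^2$. So $g$ is stationary with variance one, and its spectral density is a convex combination of the densities $\phi(\cdot/j)/j$ over odd $j\ge1$. Each of these has $L_2$ norm at most that of $\phi$. By Plancherel's identity, on every interval $[0,T]$,
$$
\frac{\|\Sigma_g\|^2}T\le\int_{\bR}\{\bE g(0)g(y)\}^2dy\le2\pi\int\phi^2=\frac{12\sqrt3}{5\sqrt5}.
$$
Approximating $g$ in mean square by simple elements of $\Hcal_T$, and using the continuity of $Q_T$ at one, completes the proof.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

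Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\it IEEE Trans. Inform. Theory} {\bf 51}.

Blackwell, D. and MacQueen, J. (1973). Ferguson distributions via P\'olya urn schemes. {\it Ann. Statist.} {\bf 1}.

Borell, C. (1982). Positivity improving operators and hypercontractivity. {\it Math. Z.} {\bf 180}.

Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\it Statist. Sinica} {\bf 23}.

Chandar, V., Tchamkerten, A. and Wornell, G. (2008). Optimal sequential frame synchronization. {\it IEEE Trans. Inform. Theory} {\bf 54}.

Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.} {\bf 12}.

D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. {\it Ann. Statist.} {\bf 29}.

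Ermakov, M. (1990). Minimax detection of a signal in a Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}.

Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. {\it Electron. J. Stat.} {\bf 6}.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}.

Ingster, Yu. and Lepski, O. (2003). Multichannel nonparametric signal detection. {\it Math. Methods Statist.} {\bf 12}.

Ingster, Yu. and Suslina, I. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} {\bf 28}.

Lepski, O. and Tsybakov, A. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. {\it Probab. Theory Related Fields} {\bf 117}.

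Liu, J., van Handel, R. and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. {\it Math. Stat. Learn.} {\bf 2}; arXiv:1812.10129.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. {\it Ann. Statist.} {\bf 24}.

Tops{\o}e, F. (1979). Information theoretical optimization techniques. {\it Kybernetika} {\bf 15}.

Zheng, Z. and Wang, Y. (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
\par}

\end{document}
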